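\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}

\newcommand{\G}{\mathcal G}
\newcommand{\U}{\mathcal U}
\newcommand{\A}{\mathcal A}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\cum}{\operatorname{cum}}

\title{Top-Down Recovery of the Sparsest Linear Causal DAG with Latent
Confounders: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear non-Gaussian acyclic model with latent confounders (LvLiNGAM) can
share its observed distribution with models on other directed acyclic graphs
(DAGs). The main theorem of Cai and Hara (2026) states that, for generic
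parameters and any number of confounders, a top-down procedure based on
cumulants and residualization finds all columns of the mixing matrix, arranged
according to the sparsest of these DAGs. We show that this is false for the
procedure as printed, already with three observed variables and one confounder.

We replace three of its rules and prove the full conclusion under the same
assumptions. The proof is self-contained and rests on three elementary lemmas.
It never needs to determine the causal model of the residualized variables.
\end{abstract}

\section{Introduction}\label{sec:intro}

Non-Gaussian disturbances make the DAG of a fully observed linear model
identifiable \citep{shimizu}. With latent confounders, the model can be reduced
to a canonical form whose latent variables are independent roots \citep{hoyer}.
The distribution then determines the columns of the mixing matrix, but not
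always which of them belong to the disturbances \citep{saleh}.

Sparsity settles the graph. \citet{yang} showed, under a faithfulness
condition, that the true structure has the fewest edges.
\citet[Lemma~1]{schkoda} obtained generic minimality by computing the effect of
a column swap, and \citet{tramontano} studied which column permutations
preserve the graph.

Higher-order cumulants give explicit formulas for causal directions and effects
\citep{schkoda,chen}. The ReLVLiNGAM algorithm of \citet{schkoda} uses them to
recover the mixing matrix, subject to a local restriction on the number of
latent variables. To remove that restriction, \citet{caihara} subtract a
multiple of an observed source from its descendants and recurse. Their main
theorem, the last one of their Section~3, asserts that this procedure
generically identifies every column of the mixing matrix, in an arrangement
that yields the sparsest DAG. Their argument imports three bivariate
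propositions from \citet{schkoda} and the uniqueness of the sparsest DAG. It
adds a parent--child criterion and a chain of results saying that each
residualization preserves the observed and latent structure.

That theorem needs a correction. The printed procedure can record a column that
does not exist, choose an arrangement that is not sparsest, or have no
candidate to choose (Section~\ref{sec:counter}). We therefore prove the theorem
for an amended procedure. It still finds the ancestral relationships from
pairwise cumulants, visits the sources top-down, and residualizes the variables
without updating cumulants. We change how candidate effects are aligned, which
candidates are recorded, and how the sparsest arrangement is chosen. The model
class, the genericity assumption, and the conclusion are unchanged.

Three observations make the proof short. First, one substitution turns the
cumulant matrix into a Gram matrix. This gives its rank and kernel for any two
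linear combinations of the variables, whether or not they come from a generic
causal model. Second, residualization is a triangular row operation, so it does
not touch the columns that remain to be found. This replaces the
structure-preservation results. Third, after any rearrangement of columns, each
true coefficient survives as a linear term in a new coefficient. This handles
observed edges, latent edges, and any number of swaps at once.

In summary, this paper gives (1) an amended top-down procedure; (2) a short
proof of its correctness and consistency that uses no earlier identifiability
theorem; and (3) a counterexample to each of the three replaced rules.

\section{Preliminaries}\label{sec:prelim}

\subsection{Canonical LvLiNGAM}

The observed vector $\bm X\in\mathbb R^p$ and the latent vector
$\bm L\in\mathbb R^q$ satisfy
\begin{equation}\label{eq:model}
  \bm X=\bm B\bm X+\bm\Lambda\bm L+\bm e .
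\end{equation}
The DAG $\G$ has an edge $X_i\to X_j$ when $b_{ji}\ne0$ and an edge
$L_h\to X_j$ when $\lambda_{jh}\ne0$. The variables in
$\U=\{e_1,\dots,e_p,L_1,\dots,L_q\}$ are independent, with finite nonzero
cumulants $\kappa^{(k)}(u)$ for $k\ge2$. The model is \emph{canonical}: each
latent variable has at least two children, and no two columns of $\bm\Lambda$
are proportional. The second condition is automatic for generic coefficients.
Two such models are \emph{equivalent} if they give $\bm X$ the same
distribution. DAGs are compared up to renaming of latent variables.

Number the observed variables in a causal order. Put $f(e_i)=i$, let $f(L_h)$
be the index of the first child of $L_h$, and set $\U_s=\{u\in\U:f(u)=s\}$.
Scale each $L_h$ so that its coefficient on its first child is~$1$. All other
edge coefficients are called \emph{free}. Let $\bm\nu_{L_h}$ be column $h$ of
$\bm\Lambda$ with that $1$ replaced by $0$, and put $\bm\nu_{e_i}=\bm0$. With
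$\bm\delta_i$ the $i$-th unit vector and $\bm T=(\bm I-\bm B)^{-1}$, we have
\begin{equation}\label{eq:mix}
  \bm X=\sum_{u\in\U}\bm m_u\,u,\qquad
  \bm m_u=\bm T(\bm\delta_{f(u)}+\bm\nu_u).
\end{equation}
The vectors $\bm m_u=(m_{ju})_j$ are the total-effect columns of the mixing
matrix $\bm M$.

As in \citet{caihara}, the \emph{genericity assumption} allows us to exclude a
Lebesgue null set of free coefficients and cumulants. Passing to another causal
order only rescales latent variables. This is a diffeomorphic change of
parameters, so it preserves null sets. We use two properties of the columns.
\begin{itemize}
\item[(P1)] The first nonzero entry of $\bm m_u$ is a $1$ in position $f(u)$,
and no two columns are proportional. Indeed, this holds for the vectors
$\bm\delta_{f(u)}+\bm\nu_u$, and $\bm T$ is unit lower triangular.
\item[(P2)] Generically, $m_{ju}\ne0$ exactly when a directed path leads from
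$u$ to $X_j$, where each $e_i$ is regarded as pointing to $X_i$. Indeed, by
$\bm T=\sum_n\bm B^n$, the entry is the sum of the monomials of these paths.
\end{itemize}

\subsection{Cumulants}

Let $Y=\sum_u y_uu$ and $Z=\sum_u z_uu$ have fixed real coefficients, with
$S=\{u:y_u\ne0\}$ nonempty. We call the numbers $\rho_u=z_u/y_u$, $u\in S$, the
\emph{ratios} of $(Y,Z)$. Write $Y^{[a]}$ for $a$ copies of $Y$. Multilinearity
of cumulants and independence give, for $0\le b<k$,
\begin{equation}\label{eq:cum}
  c_{k,b}:=\cum\bigl(Y^{[k-b]},Z^{[b]}\bigr)
  =\sum_{u\in S}\omega_{k,u}\,\rho_u^{\,b},\qquad
  \omega_{k,u}:=y_u^k\,\kappa^{(k)}(u),
\end{equation}
where $0^0=1$. For $r\ge2$, list the pairs $(k,a)$ with $k\ge r$ and
$0\le a\le k-r$ in lexicographic order:
$(r,0),(r+1,0),(r+1,1),(r+2,0),\dots$. Let $\bm H_r$ be the $r\times r$ matrix
with rows $(c_{k,a},c_{k,a+1},\dots,c_{k,a+r-1})$ for the first $r$ pairs.

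\begin{lemma}\label{lem:prony}
Suppose that the ratios take $d$ distinct values. For generic cumulants, the
following hold.
\begin{itemize}
\item[(a)] The first singular matrix among $\bm H_2,\bm H_3,\dots$ is
$\bm H_{d+1}$. Its kernel is spanned by the coefficient vector of the monic
polynomial of degree $d$ whose roots are the ratios.
\item[(b)] If $d=|S|$, then for every $W=\sum_uw_uu$, a Vandermonde system in
the cumulants of $(Y,Z,W)$ determines the number $w_u/y_u$ belonging to each
ratio $\rho_u$.
\end{itemize}
\end{lemma}

This is a form of the method of \citet{prony}. The matrix $\bm H_r$ consists of
the first $r$ rows of a matrix of \citet{schkoda}, who proved the corresponding
rank and root statements for generic bivariate models. \citet{nath} give a
Hankel version that uses a single cumulant order. Recovering further
coordinates by linear systems, as in (b), is a standard device in the method of
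moments; see \citet{lindsay}. Appendix~\ref{app:proofs} proves this lemma and
all statements of the next section.

\section{Proposed Method}\label{sec:method}

We maintain a vector $\tilde{\bm X}=\sum_u\tilde{\bm m}_uu$, initially equal to
$\bm X$. At iteration $s$, the variable $X_s$ is a source among
$X_s,\dots,X_p$. The \emph{candidates} for its total effects are the vectors in
\begin{equation}\label{eq:cand}
  \A_s=\{\tilde{\bm m}_u/\tilde m_{su}:\ u\in\U,\ \tilde m_{su}\ne0\}.
\end{equation}
The iteration ends with the update of \citet{caihara}, for some
$\bm\alpha\in\A_s$:
\begin{equation}\label{eq:update}
  \tilde X_j\gets\tilde X_j-\alpha_j\tilde X_s\qquad(j>s).
\end{equation}
We keep the processed coordinates in $\tilde{\bm X}$, because they distinguish
a new column from the remnant of an old one.

\begin{lemma}\label{lem:resid}
Whichever candidates were used in earlier updates, different variables $u$ give
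different vectors in \eqref{eq:cand}. The candidates whose first $s-1$ entries
vanish are exactly the original columns $\bm m_u$, $u\in\U_s$.
\end{lemma}

It remains to decide which columns belong to the disturbances. A
\emph{selection} is a sequence $\sigma$ with $\sigma(s)\in\U_s$ for
$s=1,\dots,p$; we identify each $u$ with its column. By (P1), the matrix
$\bm T^\sigma=[\bm m_{\sigma(1)},\dots,\bm m_{\sigma(p)}]$ is unit lower
triangular. Collect the other columns in $\bm K^\sigma$ and put
\begin{equation}\label{eq:sel}
  \bm B^\sigma=\bm I-(\bm T^\sigma)^{-1},\qquad
  \bm\Lambda^\sigma=(\bm T^\sigma)^{-1}\bm K^\sigma .
\end{equation}
Multiplying \eqref{eq:mix} by $(\bm T^\sigma)^{-1}$ shows that these matrices
define an equivalent model with disturbances $\sigma(1),\dots,\sigma(p)$.
Denote its DAG by $\G^\sigma$. The selection $(e_1,\dots,e_p)$ gives $\G$.

\begin{lemma}\label{lem:contain}
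For generic coefficients, $\G$ is a subgraph of $\G^\sigma$ for every selection
$\sigma$.
\end{lemma}

The lemma also yields the minimality result of \citet{yang} and
\citet{schkoda}, in the following form.

\begin{corollary}\label{cor:sparse}
For generic coefficients, the DAG of every equivalent model contains $\G$.
Hence $\G$ is the unique sparsest DAG in its equivalence class.
\end{corollary}

No separate parent--child test is needed. By Lemma~\ref{lem:contain}, for $j>s$
we have $X_s\notin\Pa(X_j)$ if and only if some selection makes
\[
  b^\sigma_{js}=T^\sigma_{js}-\sum_{s<i<j}b^\sigma_{is}T^\sigma_{ji}
\]
vanish. This is the equation tested by \citet{caihara}, with its terms taken
from a single selection. We treat observed and latent parents together by
minimizing
\[
  d_s(\sigma)=\text{the number of nonzero entries in row $s$ of }
  [\bm B^\sigma,\bm\Lambda^\sigma].
\]
Row $s$ of $(\bm T^\sigma)^{-1}$ depends only on $\sigma(1),\dots,\sigma(s)$,
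and it annihilates every $\bm m_u$ with $f(u)>s$. Thus $d_s$ can be evaluated
on partial selections at iteration $s$.

\begin{algorithm}[Amended top-down procedure]\label{alg:main}
The input is the cumulants of $\bm X$. The number $q$ is not given.
\begin{enumerate}
\item For $i\ne j$, compute the ratios of $(X_i,X_j)$ by
Lemma~\ref{lem:prony}(a). Declare $X_i$ an ancestor of $X_j$ if none of them is
zero. Renumber the variables so that ancestors come first.
\item Draw $\bm t\sim N(\bm0,\bm I_p)$. Set $\tilde{\bm X}=\bm X$, and let the
list $\Sigma$ contain only the empty sequence.
\item For $s=1,\dots,p$:
\begin{enumerate}
\item Compute $\A_s$ by Lemma~\ref{lem:prony}, with $Y=\tilde X_s$,
$Z=\bm t^\top\tilde{\bm X}$, and $W=\tilde X_1,\dots,\tilde X_p$ in turn.
\item Record the candidates whose first $s-1$ entries vanish.
\item Extend each sequence in $\Sigma$ by each column just recorded. Replace
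$\Sigma$ by all extensions that attain the smallest value of $d_s$.
\item Apply \eqref{eq:update} with any $\bm\alpha\in\A_s$.
\end{enumerate}
\item Return $[\bm K^\sigma,\bm T^\sigma]$ and $\G^\sigma$ for any
$\sigma\in\Sigma$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
Consider a canonical LvLiNGAM with any DAG $\G$ and any number of latent
variables, under the genericity assumption. For almost every $\bm t$, and
however the remaining choices are made, Algorithm~\ref{alg:main} records each
column of $\bm M$ exactly once and records nothing else. The returned
arrangement satisfies $\G^\sigma=\G$, so it represents the unique sparsest DAG
over the observed and latent variables.
\end{theorem}

The role of residualization is to limit the degree of the polynomial in
Step~3(a). Once the candidate of $u$ has been used in \eqref{eq:update}, $u$
disappears from all later coordinates. At iteration $s$, the $s-1$ variables so
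used and $e_{s+1},\dots,e_p$ give no candidate. Hence $|\A_s|\le q+1$.

Given $n$ independent observations, use sample cumulants, and set a quantity
that is tested for zero to $0$ when its absolute value is below $n^{-1/4}$. The
tested quantities are $\det\bm H_r$, the ratios in Step~1, and the entries in
Steps~3(b) and 3(c). In place of a kernel vector, use a right singular vector
for the smallest singular value.

\begin{corollary}\label{cor:cons}
Under the assumptions of Theorem~\ref{thm:main}, this sample version returns
$\G$ with probability tending to one as $n\to\infty$.
\end{corollary}

\section{Counterexamples}\label{sec:counter}

The procedure printed in Section~3 and Algorithm~1 of \citet{caihara} applies
the following rules at each source.
\begin{itemize}
\item[(R1)] Candidate effects on different descendants are joined into a vector
when the cumulants attached to them by the bivariate systems coincide.
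\item[(R2)] Among the vectors allowed by the parent--child test, the column of
the source is one that minimizes $\sum_{i,j}\ell_{ij}$, with ties broken at
random. Here $\ell_{ij}$ is the number of confounders of the residualized pair,
read from the rank of its cumulant matrix.
\item[(R3)] Every other vector is stored as a latent column.
\end{itemize}
Each rule fails for generic parameters and exact cumulants. The examples
concern the printed procedure; we make no claim about the accompanying software.

\begin{example}[Rule (R3) records a false column]
Take the complete DAG on $X_1,X_2,X_3$ and one latent variable $L$ with
coefficients $(1,\lambda_2,\lambda_3)$. The first iteration finds
$\bm m_{e_1}$ and $\bm m_L$. Residualizing with either of them gives
\[
  \tilde X_2=\lambda_2L'+e_2,\qquad
  \tilde X_3=b_{32}\tilde X_2+\lambda_3L'+e_3,
\]
where $L'=L$ or $L'=-e_1$, respectively. The second iteration finds the effects
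$b_{32}$ and $b_{32}+\lambda_3/\lambda_2$. One is stored for $X_2$ and the other
for a latent variable. The output thus has five columns, whereas $\bm M$ has
four, and $(0,1,b_{32}+\lambda_3/\lambda_2)^\top$ is proportional to no column
of $\bm M$. This disproves the theorem as printed. In
Algorithm~\ref{alg:main}, the corresponding candidate has first entry
$\pm1/\lambda_2$, so Step~3(b) does not record it.
\end{example}

\begin{example}[Rule (R2) can choose a denser DAG]
Take the complete DAG on $X_1,\dots,X_4$. Let $L_1$ point to $X_1,X_2,X_3$, and
let $L_2$ point to all four variables. Since $X_1$ is a parent of every other
observed variable, the parent--child test excludes none of
$\bm m_{e_1},\bm m_{L_1},\bm m_{L_2}$. Residualizing with one of them leaves,
on $X_2,X_3,X_4$, two of their three pairwise differences together with the
columns of $e_2,e_3,e_4$.

Set every $b_{ji}$ with $j>i$ to $1$, and take $\bm\nu_{L_1}=(0,1,1,0)^\top$ and
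$\bm\nu_{L_2}=(0,2,5,1)^\top$. The three differences, up to sign, and the
columns of $e_2,e_3$ are then
\[
  (1,2,3),\quad(2,7,10),\quad(1,5,7),\quad(1,1,2),\quad(0,1,1).
\]
No two of these are proportional on any pair of coordinates, so the same holds
generically. For $i<j$, the number $\ell_{ij}+1$ counts the distinct ratios of
$(\tilde X_i,\tilde X_j)$. All three choices therefore give
$(\ell_{23},\ell_{24},\ell_{34})=(2,2,3)$, and (R2) picks $\bm m_{L_2}$ with
positive probability. However, \eqref{eq:linear} in Appendix~\ref{app:proofs}
shows that $\sigma(1)=L_2$ creates the additional edge $L_1\to X_4$, whose
coefficient has linear part $-\lambda_{42}$. Removing the false columns alone
would therefore not repair the procedure.
\end{example}

\begin{example}[Rule (R1) can leave no candidate]
Take the edges $X_1\to X_2$ and $X_1\to X_3$, with $L_1$ pointing to $X_1,X_2$
and $L_2$ pointing to $X_1,X_3$. This graph also appears in \citet{schkoda}.
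For the pair $(X_1,X_2)$, the variables $e_1$ and $L_2$ have the same ratio, so
their cumulants add in \eqref{eq:cum}. The same happens to $e_1$ and $L_1$ for
$(X_1,X_3)$. The two bivariate systems return
\[
  \{\kappa^{(k)}(L_1),\ \kappa^{(k)}(e_1)+\kappa^{(k)}(L_2)\}
  \quad\text{and}\quad
  \{\kappa^{(k)}(L_2),\ \kappa^{(k)}(e_1)+\kappa^{(k)}(L_1)\}.
\]
These sets are generically disjoint, so (R1) produces no vector.
\end{example}

\section{Conclusion}

The recovery guarantee of \citet{caihara} holds for every generic canonical
LvLiNGAM once (R1), (R3), and (R2) are replaced by Steps~3(a), 3(b), and 3(c),
respectively. The last of these steps also absorbs their parent--child test.
The proof is short because it follows the columns of one mixing matrix instead
of a sequence of causal models.

The amended procedure has costs. Step~3(a) uses cumulants of three linear
combinations and may require higher orders than a pairwise calculation. The
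list $\Sigma$ can hold up to $\prod_s|\U_s|\le2^q$ selections; the original
parent--child test also searches a product of candidate sets. We have proved
consistency but have run no experiments, and we make no claim about relative
accuracy at a fixed sample size.

\appendix
\section{Proofs of the Results in Sections~\ref{sec:prelim}
and~\ref{sec:method}}\label{app:proofs}

We use repeatedly that a nonzero polynomial vanishes only on a null set.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:prony}}]
(a) Let $\bm V=(\rho_u^{\,b})_{u\in S,\,0\le b<r}$. Its kernel consists of the
coefficient vectors of the polynomials of degree less than $r$ that vanish at
all ratios. It therefore suffices to show that generically
$\ker\bm H_r=\ker\bm V$.

By \eqref{eq:cum}, every row of $\bm H_r$ is a linear combination of the rows
of $\bm V$, so $\ker\bm V\subseteq\ker\bm H_r$. Now treat the $\omega_{k,u}$,
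which are nonzero multiples of the cumulants, as indeterminates. Let $n_k$ be
the number of rows above row $(k,0)$, and substitute
$\omega_{k,u}=\rho_u^{\,n_k}$. Counting from zero, row $(k,a)$ has number
$i=n_k+a$, and its entry in column $b$ becomes $\sum_u\rho_u^{\,i+b}$. Thus
$\bm H_r$ becomes $\bm V^\top\bm V$, which has the same rank as the real matrix
$\bm V$. Some minor of $\bm H_r$ of size $\operatorname{rank}\bm V$ is therefore
a nonzero polynomial in the cumulants. Outside its zero set, the two kernels
coincide.

(b) For $b=0,\dots,d-1$, multilinearity and independence give
\[
  \cum\bigl(Y^{[d-b]},Z^{[b]},W\bigr)
  =\sum_{u\in S}\rho_u^{\,b}\cdot\omega_{d+1,u}\,\frac{w_u}{y_u}.
\]
This is a square Vandermonde system with distinct nodes, so it determines each
$\omega_{d+1,u}w_u/y_u$. Taking $W=Y$ determines $\omega_{d+1,u}\ne0$, and
division gives $w_u/y_u$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:resid}}]
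Each update multiplies all columns by one unit lower triangular matrix, so it
preserves (P1). Hence different $u$ give different candidates, and a candidate
vanishes in its first $s-1$ entries exactly when it comes from some
$u\in\U_s$. The update at iteration $i$ fixes every column whose $i$-th entry
is zero. For $u\in\U_s$, this applies to all $i<s$. Therefore
$\tilde{\bm m}_u=\bm m_u$ and $\tilde m_{su}=1$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:contain}}]
By \eqref{eq:mix}, $\bm T^\sigma=\bm T(\bm I+\bm N)$, where
$\bm N=[\bm\nu_{\sigma(1)},\dots,\bm\nu_{\sigma(p)}]$ is strictly lower
triangular. The series $(\bm I+\bm N)^{-1}=\bm I-\bm N+\bm N^2-\cdots$ is
finite, so all entries in \eqref{eq:sel} are polynomials in the free
coefficients. Write $\equiv$ for equality up to terms of degree at least two.
Let $\bm\lambda^\sigma_u$ be the column of $\bm\Lambda^\sigma$ belonging to an
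unselected $u\in\U_i$. Then
\begin{equation}\label{eq:linear}
\begin{aligned}
  \bm B^\sigma&=\bm I-(\bm I+\bm N)^{-1}(\bm I-\bm B)\equiv\bm B+\bm N,\\
  \bm\lambda^\sigma_u&=(\bm I+\bm N)^{-1}(\bm\delta_i+\bm\nu_u)
     \equiv\bm\delta_i+\bm\nu_u-\bm\nu_{\sigma(i)}.
\end{aligned}
\end{equation}
On each right-hand side, the summands involve disjoint sets of free
coefficients, so nothing cancels. Generically, then, $\G^\sigma$ contains every
observed edge of $\G$, and every unselected $L_h$ keeps all its children. If
$L_h=\sigma(i)$ is selected, then $e_i$ is a latent variable of $\G^\sigma$ with
$\bm\lambda^\sigma_{e_i}\equiv\bm\delta_i-\bm\nu_{L_h}$. It points to every
child of $L_h$ in $\G$, and we give it the name $L_h$. There are finitely many
selections, so one null set serves for all of them.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:sparse}}]
For $\bm x\in\mathbb R^p$ we have
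$\kappa^{(k)}(\bm x^\top\bm X)=\sum_u\kappa^{(k)}(u)(\bm x^\top\bm m_u)^k$, and
an equivalent model gives a second such expansion. The $k$-th powers of
finitely many pairwise non-proportional nonzero linear forms are linearly
independent for large $k$. Indeed, on a generic line
$\bm x=\bm x_0+\tau\bm x_1$ they become nonzero multiples of $(1+\rho\tau)^k$
with distinct $\rho$, and Vandermonde's determinant applies. Since the
cumulants are nonzero and (P1) holds in both models, the two models have the
same columns up to order and scale.

Number the observed variables in a causal order of the second model. Its $i$-th
disturbance column has its first nonzero entry, a $1$, in position $i$. This
column is a multiple of some $\bm m_u$, so by (P2) it is nonzero at every
descendant of $X_i$ in $\G$. These descendants thus come after $X_i$, and the
order is causal for $\G$ too. With the scaling for this order, the column
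equals $\bm m_u$ with $u\in\U_i$. The second model therefore has DAG
$\G^\sigma$ for a selection $\sigma$. Lemma~\ref{lem:contain}, applied to each
of the finitely many causal orders, finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Fix coefficients for which (P2) and Lemma~\ref{lem:contain} hold in every
causal order. Over all causal orders and all choices in \eqref{eq:update},
definition \eqref{eq:cand} produces finitely many sets $\A_s$, and they depend
only on the coefficients. For $\bm t$ outside finitely many hyperplanes, the
numbers $\bm t^\top\bm\alpha$, $\bm\alpha\in\A_s$, are distinct within each
set. For such $\bm t$, only finitely many pairs $(Y,Z)$ arise in Steps~1 and
3(a), so Lemma~\ref{lem:prony} holds for all of them for generic cumulants.
Only orders up to $2(p+q)+1$ occur. By Fubini's theorem, for generic
coefficients and cumulants, all these properties hold for almost every $\bm t$.

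If $X_i$ is an ancestor of $X_j$, then $m_{iu}\ne0$ implies $m_{ju}\ne0$ by
(P2), so no ratio of $(X_i,X_j)$ is zero. Otherwise $e_i$ gives the ratio zero.
Hence Step~1 finds a causal order.

The ratios in Step~3(a) are $\bm t^\top\tilde{\bm m}_u/\tilde m_{su}$. They are
pairwise distinct by Lemma~\ref{lem:resid} and the choice of $\bm t$, so
Lemma~\ref{lem:prony} returns $\A_s$. By Lemma~\ref{lem:resid}, Step~3(b)
records exactly the columns $\bm m_u$ with $u\in\U_s$. The sets $\U_s$
partition $\U$, which proves the first claim.

By Lemma~\ref{lem:contain}, every selection satisfies
$d_s(\sigma)\ge|\Pa(X_s)|$, where $\Pa(X_s)$ includes the latent parents in
$\G$. The selection $(e_1,\dots,e_p)$ attains equality for every $s$. Its
initial segments therefore always survive Step~3(c), and every survivor attains
equality as well. The returned $\G^\sigma$ thus contains $\G$ and has the same
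number of edges. Hence $\G^\sigma=\G$, which is the unique sparsest DAG by
Corollary~\ref{cor:sparse}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:cons}}]
Fix $\bm t$ as in Theorem~\ref{thm:main}. There are finitely many exact runs.
Apart from zero tests, each uses finitely many arithmetic operations with
nonzero denominators, inverses of nonsingular matrices, simple real roots of
real polynomials, and eigenvectors for the simple zero eigenvalue of
$\bm H_{d+1}^\top\bm H_{d+1}$. All these operations are locally smooth, and the
sample moments have error $O_P(n^{-1/2})$. By induction along a run, while the
earlier tests are correct, the next tested quantity has error $O_P(n^{-1/2})$.
The threshold $n^{-1/4}$ then classifies it correctly with probability tending
to one. With probability tending to one, the sample version therefore makes the
decisions of an exact run and returns $\G$.
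\end{proof}

\end{document}
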